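\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cD}{\mathcal D}
\newcommand{\An}[1]{\|#1\|_{A_1(\cD)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On a short proof of the rate of convergence\\
of weak greedy algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spivak and Temlyakov estimated the error of weak greedy algorithms with a
nonincreasing weakness sequence in terms of
$\|f\|^{1-\alpha}\An{f}^{\alpha}$. We give a short proof of their estimates
in Hilbert and in Banach spaces, for all admissible $\alpha$ and with slightly
better bounds. The proof rests on one inequality for one sequence. It does not
need the lemma on nonlinear recurrences that is used in the earlier proofs.
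\end{abstract}

\section{Introduction}\label{In}

The purpose of this note is to simplify the proof of the main theorem of
Spivak and Temlyakov \cite{ST}. The known proofs of this theorem and of its
predecessors follow a scheme of DeVore and Temlyakov \cite{DT}. They track two
sequences, the error and the sum of the absolute values of the coefficients.
Two different estimates connecting these sequences are proved, and then the
second sequence is eliminated. We work with one sequence, a negative power of
the error, and obtain the theorem by summing its increments. Let us first fix
the notation.

Let $X$ be a real Banach space. We write $H$ in place of $X$ for a Hilbert
space. A {\it dictionary} is a set $\cD\subset X$ of unit vectors with dense
linear span. A {\it weakness sequence} is a sequence
$\tau=\{t_k\}_{k=1}^\infty\subset[0,1]$. The closed convex hull of
$\cD\cup(-\cD)$ is denoted by $A_1(\cD)$, and
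$$
\An{h}:=\inf\{M>0:\ h/M\in A_1(\cD)\}.
$$
Being the Minkowski functional of a symmetric convex subset of the unit ball,
this quantity obeys the triangle inequality and satisfies $\|h\|\le\An{h}$.
It equals $1$ on $\cD$. A bound for the modulus of a continuous linear
functional $F$ on $\cD$ persists on $A_1(\cD)$. Therefore, if $\An{h}<\infty$,
then
\begin{equation}\label{dual}
F(h)\le \An{h}\,\sup_{g\in\cD}|F(g)|.
\end{equation}
Throughout the paper $f$ is an element with $\An{f}<\infty$, and the exponent
$\alpha$ is nonnegative. All statements apply to every dictionary and to every
realization of the algorithm in question.

\medskip
{\bf Weak Greedy Algorithm (WGA($\cD,\tau,b$)).} Let $b\in(0,1]$ and
$f_0:=f\in H$. For $k=1,2,\dots$ select $\varphi_k\in\cD$ with
\begin{equation}\label{greedy}
|\ip{f_{k-1}}{\varphi_k}|\ge t_k\sup_{g\in\cD}|\ip{f_{k-1}}{g}|
\end{equation}
(if $t_k=1$, its existence is assumed) and put
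$$
f_k:=f_{k-1}-b\ip{f_{k-1}}{\varphi_k}\varphi_k .
$$
The $m$th approximant is $f-f_m$, so the error is $\|f_m\|$. The case $b=1$
is denoted by WGA($\cD,\tau$).

\medskip
The main theorem of \cite{ST} reads as follows.

\begin{Theorem}[{\cite[Theorem 1.1]{ST}}]\label{InT}
If $\tau$ is nonincreasing and $\alpha\le \frac{t_m}{t_m+2}$, then the
WGA($\cD,\tau$) satisfies
$$
\|f_m\|\le\Big(1+\sum_{k=1}^m t_k^2\Big)^{-\alpha/2}
\|f\|^{1-\alpha}\An{f}^{\alpha}.
$$
\end{Theorem}

In \cite{ST} this is the case $b=1$ of a result for all $b\in(0,1]$, which
also has a counterpart in Banach spaces. We prove the first of these results
in Section \ref{H} and the second in Section \ref{B}. Section \ref{D} compares
the old and the new proofs.

\medskip
{\bf Novelty.} The fact that a suitable product of powers of the two norms of
$f_k$ stays below its initial value is not new. It goes back to \cite{DT} and
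is used in \cite{T00,T07,T23,ST}. Our inequality (\ref{key}) is a way of
writing this idea. Our observation is that the same inequality, when squared,
already gives the rate of convergence, so that the other half of the known
proof can be dropped. Telescoping of squares is itself a familiar device. In a
related setting it is used by Novikov \cite[Lemma 4.3]{N}, who studies the
criterion for convergence of the WGA. We have not seen it applied to the rate
of convergence. No result of these papers is used in our proofs.

\section{The rate of convergence of the WGA($\cD,\tau,b$)}\label{H}

For $t_k=b=1$ the bound $\|f_m\|\le m^{-1/6}\An{f}$ was obtained in \cite{DT}.
Temlyakov extended it to nonincreasing weakness sequences in \cite{T00} and to
$b\in(0,1]$ in \cite{T07}. Estimates with both norms of $f$ appeared in
\cite{T23} for constant $\tau$. The following theorem contains all these
estimates.

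\begin{Theorem}[{\cite[Theorem 2.3]{ST}}]\label{HT0}
If $\tau$ is nonincreasing and $\alpha\le\frac{(2-b)t_m}{(2-b)t_m+2}$, then
the WGA($\cD,\tau,b$) satisfies
$$
\|f_m\|\le\Big(1+b(2-b)\sum_{k=1}^m t_k^2\Big)^{-\alpha/2}
\|f\|^{1-\alpha}\An{f}^{\alpha}.
$$
\end{Theorem}

Our argument leads to a slightly stronger statement.

\begin{Theorem}\label{HT}
If $\alpha\le\frac{(2-b)t_k}{(2-b)t_k+2}$ for $k=1,\dots,m$, then the
WGA($\cD,\tau,b$) satisfies
\begin{equation}\label{main}
\|f_m\|\le\Big(1+2b\sum_{k=1}^m t_k\Big)^{-\alpha/2}
\|f\|^{1-\alpha}\An{f}^{\alpha}.
\end{equation}
\end{Theorem}

\begin{proof}
With $y_k:=|\ip{f_{k-1}}{\varphi_k}|$ we have
$\|f_k\|^2=\|f_{k-1}\|^2-b(2-b)y_k^2$, so $\|f_k\|$ does not increase. Hence
we may assume that $\alpha>0$, that $f_m\ne0$ and, by homogeneity, that
$\|f\|=1$. Put
$$
M_k:=\An{f}\,\|f_k\|^{-2\lambda},\qquad \lambda:=\frac{1-\alpha}{2\alpha}.
$$
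The assumption on $\alpha$ says that $\lambda(2-b)t_k\ge1$ for $k\le m$.

We show by induction that $\An{f_k}\le M_k$ for $k\le m$. For $k=0$ this is an
equality. If it holds for $k-1$, then (\ref{greedy}) and (\ref{dual}) with
$F=\ip{f_{k-1}}{\cdot}$, $h=f_{k-1}$ give
\begin{equation}\label{step}
M_{k-1}y_k\ge t_k\|f_{k-1}\|^2 .
\end{equation}
By Bernoulli's inequality $(1-x)^{-\lambda}\ge1+\lambda x$, $0\le x<1$, and by
(\ref{step}),
\begin{equation}\label{key}
\begin{split}
M_k&=M_{k-1}\Big(1-\frac{b(2-b)y_k^2}{\|f_{k-1}\|^2}\Big)^{-\lambda}\\
&\ge M_{k-1}+\lambda(2-b)t_k\,by_k\ \ge\ M_{k-1}+by_k .
\end{split}
\end{equation}
Since $\An{f_k}\le\An{f_{k-1}}+by_k$, the induction is complete.

Squaring (\ref{key}) and using (\ref{step}), we get
$M_k^2\ge M_{k-1}^2+2bt_k\|f_m\|^2$. Also $M_0\ge\|f\|\ge\|f_m\|$. Summation
over $k$ yields
$$
1+2b\sum_{k=1}^m t_k\le\frac{M_m^2}{\|f_m\|^2}
=\An{f}^2\,\|f_m\|^{-2/\alpha},
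$$
which is (\ref{main}).
\end{proof}

\begin{Corollary}\label{HC}
Theorems \ref{HT0} and \ref{InT} hold.
\end{Corollary}

\begin{proof}
For nonincreasing $\tau$ the condition on $\alpha$ for $k=m$ implies the
conditions for $k<m$. Moreover, $2bt_k\ge b(2-b)t_k^2$. Theorem \ref{InT} is
the case $b=1$.
\end{proof}

\begin{Remark}\label{HR}
In the thresholding variant of the algorithm \cite[Remark 2.1]{ST}, condition
(\ref{greedy}) is replaced by $B_{k-1}y_k\ge t_k\|f_{k-1}\|^2$, where
$$
B_k:=\An{f}+b(y_1+\dots+y_k).
$$
The same proof gives (\ref{main}) for this variant, with $B_k\le M_k$ as the
induction hypothesis.
\end{Remark}

\section{The rate of convergence of the DGA($\tau,b,\mu$)}\label{B}

The same argument works in a Banach space $X$ whose modulus of smoothness is
majorized by $\mu(u):=\gamma u^q$, $1<q\le2$. This assumption means that
\begin{equation}\label{smooth}
\|h+cg\|+\|h-cg\|\le2\|h\|+2\|h\|\,\mu(c/\|h\|)
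\end{equation}
for $h\ne0$, $\|g\|=1$, $c\ge0$. Put $p:=q/(q-1)$. As in \cite{ST}, the
dictionary in this section is symmetric. For $h\neq 0$ let $F_h$ be the
functional with $\|F_h\|=1$ and $F_h(h)=\|h\|$, which is unique in such a
space, and let $r_\cD(h):=\sup_{g\in\cD}F_h(g)$. The following algorithm is
from \cite{T07}.

\medskip
{\bf Dual Greedy Algorithm (DGA($\tau,b,\mu$)).} Let $b\in(0,1]$, let all
$t_k$ be positive, and let $f_0:=f\in X$. If a residual vanishes, then all
later ones are set to zero. If $f_{k-1}\ne0$, select $\varphi_k\in\cD$ with
$F_{f_{k-1}}(\varphi_k)\ge t_kr_\cD(f_{k-1})$ and put
$f_k:=f_{k-1}-c_k\varphi_k$, where $c_k>0$ solves
\begin{equation}\label{ck}
2\|f_{k-1}\|\,\mu(c_k/\|f_{k-1}\|)=bc_k\theta_k
\end{equation}
with $\theta_k:=t_kr_\cD(f_{k-1})$. The choice
$\theta_k:=F_{f_{k-1}}(\varphi_k)$ defines the DGA$(\tau,b,\mu)^*$. In both
cases
\begin{equation}\label{theta}
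t_kr_\cD(f_{k-1})\le\theta_k\le F_{f_{k-1}}(\varphi_k).
\end{equation}

The next theorem extends results of \cite{T07} and \cite{T23}.

\begin{Theorem}[{\cite[Theorem 3.2]{ST}}]\label{BT0}
If $\tau$ is nonincreasing and $\alpha\le\frac{(1-b)t_m}{1+(1-b)t_m}$, then
both algorithms satisfy
$$
\|f_m\|\le
\Big(1+(1-b)\Big(\frac b{2\gamma}\Big)^{p-1}\sum_{k=1}^m t_k^{p}\Big)^{-\alpha/p}
\|f\|^{1-\alpha}\An{f}^{\alpha}.
$$
\end{Theorem}

Since $pt_k^{p-1}\ge(1-b)t_k^p$, it is a consequence of the following analog
of Theorem \ref{HT}.

\begin{Theorem}\label{BT}
If $\alpha\le\frac{(1-b)t_k}{1+(1-b)t_k}$ for $k=1,\dots,m$, then both
algorithms satisfy
\begin{equation}\label{mainB}
\|f_m\|\le
\Big(1+p\Big(\frac b{2\gamma}\Big)^{p-1}\sum_{k=1}^m t_k^{p-1}\Big)^{-\alpha/p}
\|f\|^{1-\alpha}\An{f}^{\alpha}.
\end{equation}
\end{Theorem}

\begin{proof}
We may assume that $f_m\ne0$ and $\|f\|=1$. Applying $F_{f_{k-1}}$ and using
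(\ref{theta}), we see that
$\|f_{k-1}+c_k\varphi_k\|\ge\|f_{k-1}\|+c_k\theta_k$. Together with
(\ref{smooth}) and (\ref{ck}) this gives the standard inequality
\begin{equation}\label{descent}
\|f_k\|\le\|f_{k-1}\|-(1-b)c_k\theta_k .
\end{equation}
So $\|f_k\|$ does not increase, and we may assume that $\alpha>0$. Put
$$
M_k:=\An{f}\,\|f_k\|^{-\lambda},\qquad\lambda:=\frac{1-\alpha}{\alpha}.
$$
Then $\lambda(1-b)t_k\ge1$ for $k\le m$.

We show by induction that $\An{f_k}\le M_k$ for $k\le m$. For $k=0$ this is an
equality. If it holds for $k-1$, then (\ref{theta}) and (\ref{dual}) with
$F=F_{f_{k-1}}$, $h=f_{k-1}$ give
\begin{equation}\label{stepB}
M_{k-1}\theta_k\ge t_k\|f_{k-1}\|.
\end{equation}
By (\ref{descent}), Bernoulli's inequality and (\ref{stepB}),
\begin{equation}\label{keyB}
\begin{split}
M_k&\ge M_{k-1}\Big(1-\frac{(1-b)c_k\theta_k}{\|f_{k-1}\|}\Big)^{-\lambda}\\
&\ge M_{k-1}+\lambda(1-b)t_kc_k\ \ge\ M_{k-1}+c_k .
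\end{split}
\end{equation}
Since $\An{f_k}\le\An{f_{k-1}}+c_k$, the induction is complete.

The solution of (\ref{ck}) is $c_k=\|f_{k-1}\|(b\theta_k/(2\gamma))^{p-1}$.
Raising (\ref{keyB}) to the power $p$ and using (\ref{stepB}), we get
$$
M_k^p-M_{k-1}^p\ge pM_{k-1}^{p-1}c_k
\ge p\Big(\frac{bt_k}{2\gamma}\Big)^{p-1}\|f_m\|^p .
$$
As $M_0\ge\|f_m\|$, summation over $k$ yields
$$
1+p\Big(\frac b{2\gamma}\Big)^{p-1}\sum_{k=1}^m t_k^{p-1}
\le\frac{M_m^p}{\|f_m\|^p}=\An{f}^p\,\|f_m\|^{-p/\alpha},
$$
which is (\ref{mainB}).
\end{proof}

\section{Discussion}\label{D}

{\bf Comparison of the proofs.} Write $a_k:=\|f_k\|^2$ and let $B_k$ be as in
Remark \ref{HR}. The proof of Theorem \ref{HT0} in \cite{ST} has the following
steps.
\begin{enumerate}
\item A quadratic recurrence inequality is derived for $a_kB_k^{-2}$.
\item This recurrence is solved by a separate induction \cite[Lemma 2.1]{ST}.
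\item The change of the product $a_kB_k^{(2-b)t_k}$ in one iteration is
estimated with the exponent held fixed.
\item A further estimate accounts for the dependence of the exponent on $k$.
\item The results of steps 2 and 4 are combined so as to eliminate $B_m$. This
gives the theorem for the largest admissible $\alpha$.
\item Smaller values of $\alpha$ are handled by \cite[Lemma 2.2]{T23}.
\end{enumerate}
The proof for constant $\tau$ in \cite{T23} has all these steps except the
fourth, and the proofs for Banach spaces in both papers are built in the same
way. In Section \ref{H} step 3 survives as (\ref{key}), and one telescoping
sum takes the place of the other five.

The saving has a simple source. The ratio $a_kB_k^{-2}$ decreases both because
$a_k$ decreases and because $B_k$ grows. Step 1 keeps the first effect, which
is of order $t_k^2$, and discards the second. But the second effect is of
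order $t_k$, and it can be summed directly. Moreover, once $B_k$ is replaced
by $M_k$, which is a function of the error, a lower bound for
$M_m/\|f_m\|$ is the theorem itself.

This explains the first powers of $t_k$ in (\ref{main}). The numerical gain is
small. For nonincreasing $\tau$ with $s:=(2-b)t_m>0$, the bounds of Theorems
\ref{HT0} and \ref{HT} differ by a factor of at most
$(2/s)^{s/4}\le e^{1/(2e)}$. We claim no improvement in the order of decay.

\medskip
{\bf Weakness sequences with zeros.} Theorem \ref{HT} does not require
monotonicity, but it is trivial if one of $t_1,\dots,t_m$ vanishes. Spivak and
Temlyakov \cite[Section 6]{ST} ask about the rate when $t_k=t$ on a
subsequence and $t_k=0$ elsewhere. If the subsequence has bounded gaps, our
argument applies to blocks of iterations.

\begin{Remark}\label{DR}
Let $1=n_1<n_2<\dots$ satisfy $n_{j+1}-n_j\le d$ and $t_{n_j}\ge t>0$ for all
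$j$. If $\alpha\le t/(t+2\sqrt d)$, then the WGA($\cD,\tau$) satisfies
$$
\|f_{n_{m+1}-1}\|\le(1+2\sqrt d\,tm)^{-\alpha/2}
\|f\|^{1-\alpha}\An{f}^{\alpha}.
$$
\end{Remark}

\begin{proof}
Put $h_j:=f_{n_{j+1}-1}$, so that $h_0=f$, and
$Y_j:=(\sum_{n_j\le k<n_{j+1}}y_k^2)^{1/2}$. Then
$$
\|h_j\|^2=\|h_{j-1}\|^2-Y_j^2,\qquad
Y_j\ge y_{n_j}\ge t\sup_{g\in\cD}|\ip{h_{j-1}}{g}|,
$$
and $\An{h_j}\le\An{h_{j-1}}+\sqrt d\,Y_j$ by the Cauchy--Schwarz inequality.
Repeat the proof of Theorem \ref{HT} with $b=1$ and with $h_j,Y_j,t$ in place
of $f_k,y_k,t_k$. Now $\lambda t\ge\sqrt d$, so (\ref{key}) becomes
$M_j\ge M_{j-1}+\sqrt d\,Y_j$. This closes the induction and gives
$M_j^2\ge M_{j-1}^2+2\sqrt d\,t\|h_m\|^2$. It remains to sum over $j\le m$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{DT} R.A. DeVore and V.N. Temlyakov, Some remarks on greedy
algorithms, Adv. Comput. Math. {\bf 5} (1996), 173--187.

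\bibitem{N} M. Novikov, A closed-form convergence criterion for the weak
greedy algorithm, arXiv:2606.14467 (2026).

\bibitem{ST} A. Spivak and V. Temlyakov, On weak greedy algorithms,
arXiv:2604.26064 (2026).

\bibitem{T00} V.N. Temlyakov, Weak greedy algorithms, Adv. Comput. Math.
{\bf 12} (2000), 213--227.

\bibitem{T07} V.N. Temlyakov, Greedy expansions in Banach spaces, Adv. Comput.
Math. {\bf 26} (2007), 431--449.

\bibitem{T23} V.N. Temlyakov, On the rate of convergence of greedy algorithms,
arXiv:2304.06423 (2023).

\end{thebibliography}

\end{document}
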